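# A memory lower bound for learning dynamical systems with a fixed number of fresh particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle stochastic approximation EM (PSAEM) converges with a fixed number of particles, but it carries a whole state trajectory between iterations. We show that, in the worst case, this storage cannot be reduced without a proportional slowdown. Consider any method that, in each of $K$ iterations, inspects the dynamics at no more than $N$ new states per time step and passes $M$ bits to the next iteration. On an explicit family of strongly mixing models with $T$ observations, its worst-case mean squared distance to the maximum likelihood estimate is at least $c_N/(K\min\{M,T\})$. On this family, after logarithmically many iterations, PSAEM attains the bound with about $2T$ bits, and a second algorithm attains it for every $M$ above a polylogarithmic level. We also determine the dependence on $N$ up to constants in an exponent. If the particle weights vary by a factor of about $R\le N$, then order $R\log(T/M)$ particles are necessary and sufficient to remove a large memory penalty. The lower bound does not cover methods that regenerate old particles from a random seed or that limit only the average number of particles.

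## I. Introduction

Maximum likelihood learning of a dynamical system requires integration over its hidden states. For a nonlinear state-space model

$$
x_t\sim p_\theta(x_t\mid x_{t-1}),\qquad y_t\sim p_\theta(y_t\mid x_t), \tag{1}
$$

this is commonly done with a particle method inside the EM algorithm. We allow the densities in (1) to depend on $t$, as they do when the system has an input.

Monte Carlo EM runs a new particle smoother in every iteration and inherits its bias, which disappears only as the number of particles $N$ grows. Lindholm and Lindsten [1], extending [2], avoid this with PSAEM. It combines particle Gibbs with ancestor sampling (PGAS, [3]) and stochastic approximation EM [4], [5]. For strongly mixing exponential family models on a compact state space, and under regularity conditions, they prove convergence for every fixed $N\ge2$.

The two approaches also differ in what they remember. Monte Carlo EM passes on only a parameter value, whereas PSAEM passes on a trajectory as long as the data record. One might hope to keep the accuracy of PSAEM with a much shorter summary, such as a running bias correction or a random sketch of the trajectory.

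We show that this is impossible in general for methods that use at most $N$ fresh particles per time step. Table I summarizes the results.

| Method | Bits passed on | Worst-case mean squared error |
|---|---|---|
| Any method of Section II-A | $M$ | $\ge c_N/(K\min\{M,T\})$ |
| PSAEM | $2T+O(\log (2KT))$ | $\le C/(KT)$ |
| Algorithm 1 | $M\ge C\log^3(KNT)$ | $\le C/(K\min\{M,T\})$ |

*Table I. Error after $K$ iterations on the models of Section II-B, with $N\ge R$. The upper bounds require $K$ to be at least of order $\log(NT)$.*

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter.

## II. Problem formulation

### A. Methods with limited memory

A method knows the data and the observation densities. It learns about the dynamics through *queries*. A query at time $t$ is a state $x$, and the answer is the entire transition density $p_\theta(\cdot\mid x)$ of that time step, for all $\theta$. Once a particle has been queried, the method can therefore propagate it any number of times, or integrate exactly over its next state.

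An **$(N,M,K)$-method** has a random seed, which it may read at no cost, and obeys the following rules.

**(R1)** In each of $K$ iterations it makes at most $N$ queries per time step. They may be chosen adaptively and in any order. Computation and storage within an iteration are unlimited.

**(R2)** Iteration $k$ receives only $k$, the seed and a string $m_{k-1}\in\{0,1\}^M$, and produces the next string $m_k$. The string $m_0$ is fixed. The estimate $\widetilde\theta$ may depend on the seed and on all of $m_1,\dots,m_K$.

**(R3)** Particles are fresh. Whatever the answers, with probability one no state is queried twice at the same time step during the run.

Thus an old particle may be reused, but what is needed about it must be kept among the $M$ bits. Proposals, resampling schemes, smoothers and parameter updates are unrestricted.

### B. A family of models

Fix integers $T\ge1$ and $R\ge2$. The state space is $\mathsf X=[0,1]\cup[2,3]$, and we call $\zeta(x)=\mathbb 1\{x\in[2,3]\}$ the *mode* of $x$. The times $1,\dots,2T$ form $T$ blocks $\{2i-1,2i\}$.

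Block $i$ has a set $A_i\subset\mathsf X$, a finite union of intervals, with relative length

$$
z_i=\frac{|A_i|}{2}=\frac{1+u_i}{R},\qquad |u_i|\le\frac12 .
$$

We call $\chi_i(x)=\mathbb 1\{x\in A_i\}$ the *label* of $x$. The sets $A_i$ are the only part of the model that a method does not know in advance.

The states $x_0$ and $x_{2i-1}$ are uniform on $\mathsf X$, independently of the past. The state $x_{2i}$ is uniform on the interval given by its mode, where

$$
\Pr\big(\zeta(x_{2i})=1\mid x_{2i-1}\big)=\frac1{2R}+\frac{\chi_i(x_{2i-1})}{2}.
$$

A query at time $2i$ thus reveals one label, and queries at odd times reveal nothing.

Observations are made at even times. Given a state of mode $\zeta$, the observation has two independent components. The first is Bernoulli with mean $R^{\zeta-1}/2$, and the second is $\mathcal N(\zeta-\theta,250)$, with $\theta\in(-1,2)$. The recorded data are $y_{2i}=(1,0)$ for all $i$, so

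$$
p_\theta(y_{2i}\mid x)\propto R^{\zeta(x)}e^{-(\theta-\zeta(x))^2/500}.
$$

These models have the properties assumed in [1]. The state space is compact, and the densities are bounded above and below and Lipschitz in $\theta$. The complete data form an exponential family with the continuous statistic $S=T^{-1}\sum_i\zeta(x_{2i})$, and the M-step is $\theta=S$.

The ratio between the weights of the two modes is $w=Re^{(2\theta-1)/500}$. Mode 1 has prior probability $(1+u_i/2)/R$, so its smoothing probability is $\pi(\theta,u_i)$, where

$$
\pi(\theta,u)=b_0-\frac{b_1}{1+\beta u},\qquad
b_0=\frac w{w-1},\quad b_1=\frac{b_0}{1+h},\quad \beta=\frac h{2+2h}, \tag{2}
$$

and $h=(w-1)/R$. For $\theta\in[0,1]$ we have $w/R\in[0.99,1.01]$, and hence $b_1\in[\frac13,2]$ and $\beta\in[\frac18,\frac13]$.

By Fisher's identity, the derivative of the log-likelihood is $-TG(\theta)/250$, where

$$
G(\theta)=\theta-\frac1T\sum_{i=1}^T\pi(\theta,u_i)
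=\theta-b_0+b_1\sum_{d\ge0}(-\beta)^d\mu_d,\qquad \mu_d=\frac1T\sum_{i=1}^Tu_i^d . \tag{3}
$$

Since $\partial_\theta\pi=\pi(1-\pi)/250$, the slope of $G$ lies in $[0.999,1]$. The log-likelihood is therefore strongly concave, with a unique maximizer $\widehat\theta\in(0,1)$. Exact EM reduces the error by a factor of at least 1000 per iteration, so the difficulty lies in the integration.

We study the best achievable error

$$
\mathcal E=\inf_{(N,M,K)\text{-methods}}\ \sup_{A_1,\dots,A_T}\ \mathbb E(\widetilde\theta-\widehat\theta)^2 .
$$

We assume $N\ge R$ and write $\lambda=N/R$. Every $N\ge2$ is covered, since we may take $R=2$ or $R=N$. The dependence on $N$ is expressed through

$$
n_\star=\min\big\{n\in\mathbb N:\ n\ge\lambda,\ \text{and either }(n/\lambda)^n\ge T/M\text{ or }n>N\big\}. \tag{4}
$$

Note that $\lambda\le n_\star\le N+1$.

## III. Related work and contributions

Theory since [1] has mainly provided upper bounds. Cardoso et al. [6] obtain nonasymptotic rates for score ascent with a particle Gibbs version of the PaRIS smoother [7]. Under strong mixing, and with a sufficiently large fixed $N$, particle Gibbs with backward sampling mixes in $O(T)$ iterations [8], and in fact in $O(\log T)$ iterations [9]. All these samplers retain a trajectory. In econometrics, logarithmically many Gibbs sweeps are known to suffice for the method of simulated scores [10].

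Golowich et al. [11] prove that particle filters without lookahead can need order $\log T/\log\log T$ particles to cover their target. That bound concerns sampling in one forward pass. Here the method may look ahead and iterate, and it only has to output one number.

Our techniques are closest to work on inference with limited memory or communication.

- Diakonikolas et al. [12] prove sample–memory trade-offs for uniformity testing. We use their idea that $M$ bits can say little about a long vector of hidden coin biases. A related construction is proposed for entropy estimation in [13], and the recent preprint [14] derives lower bounds for that problem from Fisher information.
- Hadar et al. [15] show that estimating a correlation with $M$ bits of communication has squared error of order $1/M$. The splitting step in Lemma 2 is inspired by their use of common randomness. The trace bound in that lemma follows Barnes, Han and Özgür [16].
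- Priors with matching moments and unbiased estimates of polynomials are classical tools for functionals [17], [18]. Following only a few symbols at a time is used in streaming entropy estimation [13], [19].

Our contribution is a joint trade-off between iterations, particles and memory for likelihood maximization, with upper and lower bounds that match up to constants in an exponent. We are not aware of an earlier published lower bound of this kind for iterated particle methods. The main step shows that, for fixed $N$, an iteration can pass on only $O(M)$ units of relevant Fisher information, although it sees $NT$ particles.

## IV. Two algorithms

### A. PSAEM

The PGAS kernel $\Pi_\theta$ runs a bootstrap particle filter with multinomial resampling, in which particle $N$ is pinned to a reference trajectory $x'$. At time $t$, the pinned particle chooses ancestor $\ell$ with probability proportional to the weight of $x_{t-1}^\ell$ times $p_\theta(x'_t\mid x_{t-1}^\ell)$. The output is the ancestral line of a final particle drawn according to its weight. This kernel leaves the smoothing distribution invariant [3].

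For our models, PSAEM becomes

$$
x[k]\sim\Pi_{\theta_{k-1}}(x[k-1],\cdot),\qquad
\theta_k=(1-\gamma_k)\theta_{k-1}+\gamma_kS(x[k]).
$$

We take $\theta_0\in[0,1]$ and any initial trajectory. As suggested in [1], we begin with unit steps:

$$
\gamma_k=\frac1{\max\{1,k-k_0\}},\qquad k_0=\lceil100\log T\rceil . \tag{5}
$$

### B. A method with adjustable memory

By (3), it suffices to estimate the moments $\mu_d$. Low moments can be estimated within one iteration, using all blocks. For high moments we combine several iterations, using only as many blocks as the memory allows. Put

$$
L=\lceil\log(KNT)\rceil,\quad
n_0=\max\Big\{\lfloor\lambda\rfloor,\Big\lfloor\frac{n_\star-1}2\Big\rfloor\Big\},\quad
T_d=\min\Big\{T,\Big\lceil\frac M{100d^3}\Big\rceil\Big\}.
$$

**Algorithm 1** (moment method with $M$ bits)

1. For each $n_0<d\le L$, form $\lfloor K/d\rfloor$ disjoint batches of $d$ consecutive iterations. Give each batch an independent, uniformly chosen set of $T_d$ blocks.
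2. In every iteration and block, query $N$ independent uniform states. Denote their labels by $\xi_1,\dots,\xi_N$.
3. For $1\le d\le\min\{n_0,L\}$, let $\widetilde\mu_d$ be the average, over all iterations and blocks, of
$$U_d=\binom Nd^{-1}\sum_{\ell_1<\dots<\ell_d}\ \prod_{r=1}^d(R\xi_{\ell_r}-1).$$
4. For $n_0<d\le L$, and for each batch and each of its blocks, multiply the values of $\xi_1+\dots+\xi_R-1$ over the $d$ iterations. Let $\widetilde\mu_d$ be the average of these products.
5. Form $\widetilde G$ by truncating (3) after $d=L$ and inserting the estimates, with $\widetilde\mu_0=1$. Return the smallest minimizer of $|\widetilde G|$ on $[0,1]$.

The algorithm stores running sums and the counts belonging to unfinished batches. If these ever exceed the memory, it returns 0.

## V. The trade-off

### A. Theoretical results

All statements refer to the methods and models of Section II, with integers $N\ge R\ge2$ and $T,K,M\ge1$.

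**Theorem 1 (Lower bound).**

$$
\mathcal E\ \ge\ c\left(\frac1{\lambda KT}+\frac{e^{-20n_\star}}{KM}\right).
$$

*Proof.* See Appendix A. We construct a path of random models along which $\widehat\theta$ moves while the expected moments of order below $n_\star$ stay fixed. We then bound the Fisher information about the position on this path that each iteration can write to memory. ∎

**Theorem 2 (Upper bound).** *There is an absolute constant $C_0$ such that, if $K\ge L$ and $M\ge C_0L^3$, Algorithm 1 is an $(N,M,K)$-method and satisfies, for all $A_1,\dots,A_T$,*

$$
\mathbb E(\widetilde\theta-\widehat\theta)^2\ \le\ C\left(\frac1{\lambda KT}+\frac{e^{-n_\star/3}}{KM}\right).
$$

*Proof.* See Appendix B. ∎

**Theorem 3 (Error of PSAEM).** *PSAEM with steps (5) can be implemented as an $(N,M,K)$-method with $M=2T+\lceil\log_2(KT+1)\rceil$. If $K\ge2k_0$, then for all $A_1,\dots,A_T$,*

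$$
\mathbb E(\theta_K-\widehat\theta)^2\le\frac C{KT}.
$$

*Proof.* See Appendix C. ∎

For bounded $\lambda$, PSAEM is thus optimal on this family up to a constant, even among methods with unlimited memory. The following corollary describes what happens with less memory.

**Corollary 1.**

*(a) We have $\mathcal E\ge c_N/(K\min\{M,T\})$. Under the conditions of Theorem 2, also $\mathcal E\le C/(K\min\{M,T\})$.*

*(b) For $M\le T$ and every $\epsilon>0$,*

$$
\mathcal E\ge e^{-C_\epsilon\lambda}\,\frac{(T/M)^{1-\epsilon}}{KT}.
$$

*(c) If $M\le T$, $N\ge6R\log(T/M)$ and the conditions of Theorem 2 hold, then $\mathcal E$ is of order $1/(\lambda KT)$.*

*Proof.* Part (a) follows from $1\le\lambda\le n_\star\le N+1$.

For (b), let $\delta=\epsilon/20$. Any integer $n\ge\max\{\lambda e^{1/\delta},\delta\log(T/M)\}$ satisfies $(n/\lambda)^n\ge T/M$. Hence $n_\star\le\lambda e^{1/\delta}+\delta\log(T/M)+1$, which we insert in Theorem 1.

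For (c), use $e^{-n_\star/3}T/M\le e^{-\lambda/6}\le6/\lambda$ in Theorem 2, and the first term of Theorem 1. ∎

By (b), as $T/M\to\infty$ the memory penalty remains $(T/M)^{1-o(1)}$ whenever $N=o(R\log(T/M))$. Together with (c), this identifies $R\log(T/M)$ as the order of the particle threshold. Taking $R=N$ also shows that the separation is not confined to small particle systems: the constants in (b) and in Theorem 3 are then independent of $N$.

### B. Practical considerations

A natural target is a mean squared error of $1/T$, the usual order of the statistical error. On our models PSAEM reaches it in $O(\log T)$ iterations. For fixed $N$, every method satisfying (R1)–(R3) needs $KM\ge c_NT$.

In particular, a method that passes on a bounded number of quantities, each with $O(\log KT)$ bits, needs at least order $T/\log T$ iterations. This covers Monte Carlo EM with fresh particles, and online EM looped over the data, when run at that precision. It also covers any bias correction of them that uses comparable storage. If each iteration sweeps the whole record, their work is at least of order $T^2/\log T$, compared with $T\log T$ for PSAEM. The theorems count iterations, so this work bound does not apply to methods that visit only a few blocks per iteration.

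The limit in (R1) cannot be replaced by a limit on the average. Rejection sampling of a whole block gives an exact smoothing draw after at most $2R$ queries on average, with no upper limit. With such draws in place of PGAS, the error analysis in Appendix C gives $O(1/(KT))$ using $O(\log KT)$ bits.

Finally, we have not optimized the constants. The bounds describe scaling and should not be used to tune $N$ numerically.

## VI. Conclusions

For a fixed number of fresh particles, the worst-case error on our models is inversely proportional to the memory, from a polylogarithmic level up to the length of the record. PSAEM operates at the point where further memory stops improving the rate. Replacing its reference trajectory by a short summary, at the same accuracy, requires either proportionally more iterations or logarithmically more particles. We leave open whether the lower bound survives without (R3), when old particles may be regenerated from the seed.

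## Appendix A: Proof of Theorem 1, the lower bound

We may assume $\widetilde\theta\in[0,1]$, since clipping does not increase the error.

### 1) Reduction to independent answers

In the *ideal experiment* with parameters $z_1,\dots,z_T$, every query in block $i$ receives an independent Bernoulli$(z_i)$ label. The target $\widehat\theta$ is still the zero of (3).

**Lemma 1.** *The worst-case error of a method is at least its error in any ideal experiment with $|u_i|\le\frac12$.*

*Proof.* Split $\mathsf X$ into $2J$ intervals of equal length, called cells, and regard each cell as a circle. In each cell, let $A_i$ be an arc of relative length $z_i$ with an independent uniform starting point. Every realization belongs to our family and has the same $\widehat\theta$.

The first query of block $i$ in a cell receives an independent Bernoulli$(z_i)$ label. The run can thus be coupled with the ideal experiment until two queries of one block fall in the same cell. By (R3), the finitely many queries of each block in the ideal experiment are almost surely distinct. The probability of such a collision therefore tends to zero as $J\to\infty$. The loss is at most 1, so the claim follows. ∎

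From now on we work in the ideal experiment and fix the seed. All bounds are uniform in the seed.

In each iteration, draw the $N$ potential answers of block $i$ in advance, and let $j_i\sim\mathrm{Bin}(N,z_i)$ be their sum. Given $j=(j_1,\dots,j_T)$, the order of the answers has a law that does not depend on the $z_i$. Hence $m_k$ is generated from $(m_{k-1},j)$ by a Markov kernel that does not depend on the model.

### 2) The information in one iteration

Write $[n]=\{1,\dots,n\}$, and let $\mathsf H$ denote entropy with natural logarithms.

**Lemma 2.** *Let $P(\cdot\mid\sigma)$, $\sigma\in[n]$, be positive probability mass functions on a finite set, and let $\underline P=\min_\sigma P(\cdot\mid\sigma)$. Suppose that, for all $\sigma$ and $l$,*

$$
\sum_{l'}B(\sigma,l')=0,\qquad \sum_{\sigma'}B(\sigma',l)=0,\qquad |B(\sigma,l)|\le\eta\,\underline P(l). \tag{6}
$$

*Let $s\in[n]^T$ have any distribution. Given $s$, draw $j_i\sim P(\cdot\mid s_i)$ independently. Let $m$ be a randomized function of $j$ taking at most $2^M$ values. Then*

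$$
\mathbb E\left(\mathbb E\Big[\sum_i\frac{B(s_i,j_i)}{P(j_i\mid s_i)}\,\Big|\,m,s\Big]\right)^2
\le4n\eta^2\big(M\log2+T\log n-\mathsf H(s)\big).
$$

*Proof.* We may assume $\eta>0$. Let $p=\sum_l\underline P(l)$. Put each index $i$ in a set $F$ with probability $p$, independently of each other and of $s$. Draw $j_i$ from $\underline P/p$ if $i\in F$, and from $(P(\cdot\mid s_i)-\underline P)/(1-p)$ otherwise. This gives the required law of $j$. Define

$$
W=\big(F,(j_i)_{i\notin F}\big),\qquad \Psi=\sum_{i\in F}\frac{B(s_i,j_i)}{\underline P(j_i)}.
$$

Since $\Pr(i\in F\mid s,j,m)=\underline P(j_i)/P(j_i\mid s_i)$, the sum in the lemma equals $\mathbb E[\Psi\mid s,j,m]$. By Jensen's inequality, it suffices to bound $\mathbb E(\mathbb E[\Psi\mid m,s,W])^2$.

Condition on $W$. The pair $((j_i)_{i\in F},m)$ is then independent of $s$. Define vectors indexed by $F\times[n]$ by

$$
Y_{i\sigma}=\frac{B(\sigma,j_i)}{\underline P(j_i)},\qquad
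\mathbf e_{i\sigma}=\mathbb 1\{s_i=\sigma\}-\frac1n .
$$

The second identity in (6) gives $\Psi=\langle\mathbf e,Y\rangle$. With $v_m=\mathbb E[Y\mid m,W]$ and $\Gamma=\mathbb E[v_mv_m^\top\mid W]$, it follows that

$$
\mathbb E\big[(\mathbb E[\Psi\mid m,s,W])^2\mid W\big]=\mathbb E[\mathbf e^\top\Gamma\mathbf e\mid W]. \tag{7}
$$

We next bound $\Gamma$. Put $V=n\eta^2$. The subvectors $Y_i$ are independent, satisfy $|Y_i|^2\le V$, and have mean zero by the first identity in (6). Hence $\Gamma\preceq\operatorname{Cov}(Y\mid W)\preceq VI$. Moreover, Jensen's inequality and Hoeffding's lemma give, for every vector $x$,

$$
\Pr(m\mid W)\,e^{\langle x,v_m\rangle}\le\mathbb E[e^{\langle x,Y\rangle}\mid W]\le e^{V|x|^2/2}.
$$

Taking $x=v_m/V$ yields $|v_m|^2\le-2V\log\Pr(m\mid W)$. Averaging over $m$ gives $\operatorname{tr}\Gamma\le2VM\log2$.

Let $\mathbb E_{\rm unif}$ denote expectation when $s_F$ is uniform on $[n]^F$. Hoeffding's lemma gives $\mathbb E_{\rm unif}e^{\langle x,\mathbf e\rangle}\le e^{|x|^2/2}$. With $g$ a standard Gaussian vector,

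$$
\begin{aligned}
\mathbb E_{\rm unif}\,e^{\mathbf e^\top\Gamma\mathbf e/(4V)}
&=\mathbb E_g\mathbb E_{\rm unif}\,e^{\langle\mathbf e,\Gamma^{1/2}g\rangle/\sqrt{2V}}
\le\mathbb E_g\,e^{g^\top\Gamma g/(4V)}\\
&=\det\Big(I-\frac\Gamma{2V}\Big)^{-1/2}
\le e^{\operatorname{tr}\Gamma/(2V)}\le2^M .
\end{aligned}
$$

Here we used $-\frac12\log(1-x)\le x$ on $[0,\frac12]$.

Now apply the entropy inequality $\mathbb E_\rho f\le\log\mathbb E_{\rm unif}e^f+\mathrm{KL}(\rho\,\|\,{\rm unif})$, with $\rho$ the law of $s_F$ given $W$. The average of (7) over $W$ is then at most

$$
4V\big(M\log2+\mathbb E|F|\log n-\mathsf H(s_F\mid W)\big).
$$

For each fixed $F$, the counts outside $F$ are a randomized function of $s_{F^c}$, so

$$
\mathsf H(s_F\mid j_{F^c})\ge\mathsf H(s_F\mid s_{F^c})\ge\mathsf H(s)-(T-|F|)\log n .
$$

Since $F$ is independent of $s$, averaging over $F$ completes the proof. ∎

### 3) A path of models

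Fix $n\ge1$. For $a\in[\pi/4,3\pi/4]$ and $\sigma\in[n]$, define

$$
u(\sigma,a)=-\frac12\cos\frac{2\pi\sigma+a}n,\qquad z(\sigma,a)=\frac{1+u(\sigma,a)}R .
$$

Let $s$ be uniform on $[n]^T$, and give block $i$ the parameter $u_i=u(s_i,a)$. We will use

$$
|\partial_az|\le z/n,\qquad z\le3/4,\qquad Nz\le3\lambda/2,\qquad (1-z)^N\ge e^{-3\lambda}. \tag{8}
$$

The last bound follows from $1-z\ge e^{-2z}$ on $[0,\frac34]$.

For $d<n$, the sum $\sum_\sigma z(\sigma,a)^d$ does not depend on $a$. Indeed, $z^d$ is a trigonometric polynomial of degree $d$ in the angle, and summing over $n$ equally spaced angles leaves only its constant term.

Let $P(\cdot\mid\sigma)$ be the $\mathrm{Bin}(N,z(\sigma,a))$ mass function.

**Lemma 3.** *If $n\ge\lambda$, then $\partial_aP=B+B'$, where $B$ satisfies (6) with $\eta=e^{6n}$, and, for every $\sigma$,*

$$
\sum_lB'(\sigma,l)=0,\qquad \sum_l\frac{B'(\sigma,l)^2}{P(l\mid\sigma)}\le6e^{11n}(\lambda/n)^n .
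$$

*If $n>N$, then $B'=0$.*

*Proof.* Expand in powers of $z=z(\sigma,a)$:

$$
P(l\mid\sigma)=\sum_{d=l}^N(-1)^{d-l}q_{dl},\qquad
q_{dl}=\binom Nd\binom dlz^d=\binom Nlz^l\binom{N-l}{d-l}z^{d-l}.
$$

Set $q_{dl}=0$ outside $l\le d\le N$. Let $B$ be the derivative of the terms with $d<n$, and $B'$ the derivative of the rest. Then $B'=0$ if $n>N$.

The terms of each degree $d\ge1$ sum to zero over $l$, and the term of degree zero is constant. So $B$ and $B'$ both sum to zero over $l$. Since $\sum_\sigma z^d$ is constant for $d<n$, $B$ also sums to zero over $\sigma$.

By (8), $|\partial_aq_{dl}|\le(d/n)q_{dl}$. We have $B(\sigma,l)=0$ for $l\ge n$. Any two values of $z$ differ by a factor of at most 3, so for $l<n$,

$$
|B(\sigma,l)|\le\binom Nlz^le^{3\lambda/2},\qquad
\underline P(l)\ge\binom Nl(z/3)^le^{-3\lambda}.
$$

The ratio is at most $3^ne^{9\lambda/2}\le e^{6n}$.

For $B'$, (8) gives $q_{dl}/P(l\mid\sigma)\le e^{9\lambda/2}$ and $\sum_lq_{dl}\le(3\lambda)^d/d!$. Since $\sum_dd^22^{-d}=6$, Cauchy–Schwarz gives $B'(\sigma,l)^2\le6\sum_{d\ge n}2^dq_{dl}^2$. Therefore

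$$
\sum_l\frac{B'(\sigma,l)^2}{P(l\mid\sigma)}
\le6e^{9\lambda/2}\sum_{d\ge n}\frac{(6\lambda)^d}{d!}
\le6e^{9\lambda/2}(\lambda/n)^ne^{6n},
$$

where the last step uses $(\lambda/n)^d\le(\lambda/n)^n$ for $d\ge n$. ∎

Although the low moments are fixed on average, the likelihood equation changes along the path. Write $G(\theta;s,a)$ for (3), and let $D(\theta)=-\partial_aG(\theta;s,a)$.

**Lemma 4.** *For all $n\ge1$, $a\in[\pi/4,3\pi/4]$ and $\theta\in[0,1]$,*

$$
\mathbb E_sD(\theta)\ge\frac{32^{-n}}5,\qquad
\mathbb E_s\sup_{\theta'\in[0,1]}|D(\theta')-\mathbb E_sD(\theta')|\le T^{-1/2}.
$$

*Proof.* Choose $r\in(0,1)$ with $\beta=4r/(1+r^2)$. Then $r\in[\beta/4,\beta/2]\subset[\frac1{32},\frac16]$. The Fourier series of the Poisson kernel gives

$$
\frac1{1-\frac\beta2\cos\varphi}=\frac{1+r^2}{1-r^2}\Big(1+2\sum_{l\ge1}r^l\cos l\varphi\Big).
$$

Averaging over $\varphi=(2\pi\sigma+a)/n$ keeps only those $l$ that are multiples of $n$. Put $\varrho=r^n$. Summing the remaining series, inserting it in (2) and differentiating gives

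$$
\mathbb E_sD(\theta)=b_1\frac{1+r^2}{1-r^2}\cdot
\frac{2\varrho(1-\varrho^2)\sin a}{(1-2\varrho\cos a+\varrho^2)^2}\ge\frac\varrho5 .
$$

The inequality uses $b_1\ge\frac13$, $\varrho\le\frac16$ and $\sin a\ge1/\sqrt2$.

By (3), the supremum in the lemma is at most $2\sum_{d\ge1}3^{-d}|\partial_a\mu_d-\mathbb E_s\partial_a\mu_d|$. Each $\partial_a\mu_d$ is an average of $T$ independent variables bounded by $d2^{-d}\le1$. Its standard deviation is thus at most $T^{-1/2}$, and the second claim follows. ∎

### 4) Completing the proof

We apply the integration by parts behind the van Trees inequality [20] to $G$. Give $a$ the density $q(a)=(4/\pi)\cos^2(2a)$ on $[\pi/4,3\pi/4]$, independently of $s$. This density vanishes at both ends, and $\int(q')^2/q=16$. Define

$$
\ell_k=\partial_a\log\Pr\nolimits_a(m_k\mid m_{k-1},s)
=\mathbb E\Big[\sum_i\frac{\partial_aP(j_i\mid s_i)}{P(j_i\mid s_i)}\,\Big|\,m_k,m_{k-1},s,a\Big],
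$$

where $j$ holds the counts of iteration $k$. All count vectors have positive probability, so the set of possible memory sequences does not depend on $(s,a)$.

Given $(s,a)$, the $\ell_k$ are martingale differences. Hence $\ell=q'/q+\sum_k\ell_k$ has second moment $16+\sum_k\mathbb E\ell_k^2$. Integrating by parts in $a$, for fixed $s$ and $m_1,\dots,m_K$, gives

$$
\mathbb E[G(\widetilde\theta;s,a)\,\ell]=\mathbb ED(\widetilde\theta).
$$

Since $|G(\widetilde\theta;s,a)|\le|\widetilde\theta-\widehat\theta|$, Cauchy–Schwarz yields

$$
\mathbb E(\widetilde\theta-\widehat\theta)^2\ge\frac{(\mathbb ED(\widetilde\theta))^2}{16+\sum_{k=1}^K\mathbb E\ell_k^2}. \tag{9}
$$

By Lemma 1, any lower bound on (9) that holds for all methods and seeds is a lower bound on $\mathcal E$.

*First term.* Take $n=1$. Then $s$ is deterministic, and $D\ge1/160$ by Lemma 4. Jensen's inequality and (8) give

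$$
\mathbb E\ell_k^2\le TN\sup_a\frac{(\partial_az)^2}{z(1-z)}\le6\lambda T .
$$

Thus $\mathcal E\ge c/(\lambda KT)$.

*Second term.* Take $n=n_\star$, fix $a$, and split $\ell_k$ into the parts corresponding to $B$ and $B'$.

For $B$, apply Lemma 2 conditionally on $m_{k-1}$. This is permitted because, given $s$, the new counts are independent of $m_{k-1}$. Since $T\log n-\mathsf H(s\mid m_{k-1})\le M\log2$, this part has second moment at most $6ne^{12n}M$.

For $B'$, the summands are independent and centered given $s$. By Jensen's inequality, Lemma 3 and (4), this part either vanishes or has second moment at most $6e^{11n}T(\lambda/n)^n\le6e^{11n}M$. Together, these bounds give

$$
\mathbb E\ell_k^2\le24e^{13n}M .
$$

Suppose first that $T^{-1/2}\le32^{-n}/10$. Then $\mathbb ED(\widetilde\theta)\ge32^{-n}/10$ by Lemma 4, and (9) gives $\mathcal E\ge ce^{-20n}/(KM)$.

Otherwise $1/T>32^{-2n}/100$. Since $\lambda\le n$, the first term already gives $\mathcal E\ge ce^{-8n}/K\ge ce^{-20n}/(KM)$. Averaging the two lower bounds proves Theorem 1. ∎

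## Appendix B: Proof of Theorem 2, analysis of Algorithm 1

Rules (R1) and (R3) hold by construction, and the labels in block $i$ are independent Bernoulli$(z_i)$ variables. Note that $1\le n_0\le N$. We first bound the error without the memory limit, writing $\|\cdot\|_2$ for the root mean square.

By (3) and $|\mu_d|\le2^{-d}$,

$$
\Delta:=\sup_{[0,1]}|\widetilde G-G|\le2\sum_{d=1}^L3^{-d}|\widetilde\mu_d-\mu_d|+6^{-L}.
$$

We have $|G(\widetilde\theta)|\le|\widetilde G(\widehat\theta)|+\Delta\le2\Delta$, and hence $|\widetilde\theta-\widehat\theta|\le3\Delta$.

*Low moments.* In a block with parameter $u$, the variable $R\xi_\ell-1$ has mean $u$ and variance $v\le3R/2$. Thus $\mathbb EU_d=u^d$. Expanding $U_d$ in products of the centered variables, which are orthogonal, gives

$$
\operatorname{Var}U_d=\sum_{l=1}^d\binom dl^2\binom Nl^{-1}v^lu^{2(d-l)}
\le\Big(u^2+\frac{3d}{2\lambda}\Big)^d-u^{2d}.
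$$

Here we used $\binom dl/\binom Nl\le(d/N)^l$. Put $\nu=\max\{1,n_0/\lambda\}$. For $d\le n_0$, the mean value theorem bounds the right side by $(d^2/\lambda)(7\nu/4)^d$. The estimate $\widetilde\mu_d$ averages $KT$ independent such variables. Since $\sqrt{7/4}/3<1/2$,

$$
\sum_{d\le\min\{n_0,L\}}3^{-d}\|\widetilde\mu_d-\mu_d\|_2\le\frac{C\nu^{n_0/2}}{\sqrt{\lambda KT}}.
$$

*High moments.* The variable $\xi_1+\dots+\xi_R-1$ has mean $u$ and second moment at most $7/4$. Each product in step 4 therefore has mean $u^d$ and second moment at most $(7/4)^d$. Its average over $T_d$ blocks sampled without replacement has mean $\mu_d$ and variance at most $(7/4)^d/T_d$. There are at least $K/(2d)$ independent batches, so

$$
\operatorname{Var}\widetilde\mu_d\le\frac{2d}K\Big(\frac74\Big)^d\Big(\frac1T+\frac{100d^3}M\Big).
$$

Summing over $d>n_0$ and using Minkowski's inequality, we obtain

$$
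\mathbb E\Delta^2\le C\Big(\frac{\nu^{n_0}}{\lambda KT}+\frac{4^{-n_0}}{KT}+\frac{4^{-n_0}}{KM}\Big). \tag{10}
$$

The truncation error is absorbed in the first term. So is the middle term, because $4^{n_0}\ge\lambda$.

If $\nu>1$, then $\lambda<n_0\le(n_\star-1)/2$. The minimality of $n_\star$ then gives

$$
\nu^{n_0}\le2^{-n_0}\Big(\frac{n_\star-1}\lambda\Big)^{n_\star-1}\le2^{-n_0}\frac TM .
$$

In all cases $2^{-n_0}\le2e^{-n_\star/3}$, so (10) has the order stated in the theorem.

*Memory.* Before normalization, each of the $L$ running sums is an integer of absolute value at most $KTN^{2L}$. Together with an overflow flag they need $O(L^3)$ bits, which is at most $M/2$ for large $C_0$.

The unfinished batches need the counts $\xi_1+\dots+\xi_R$ for at most

$$
\sum_{d\le L}dT_d\le M/60+L^2\le M/50
$$

pairs of an iteration and a block. The list of these pairs is determined by $k$ and the seed. Store each count once, in unary, followed by a separator bit.

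Given the sets chosen in step 1, the total of these counts is a sum of independent Bernoulli variables with mean at most $0.03M$. It exceeds $M/4$ with probability at most

$$
\exp\big(0.03(e-1)M-M/4\big)\le e^{-M/6}.
$$

The memory thus overflows during the run with probability at most $Ke^{-M/6}\le1/(KNT)$. The loss is at most 1 on that event, which completes the proof. ∎

## Appendix C: Proof of Theorem 3, error of PSAEM

### 1) The kernel within a block

At odd times the transition density is constant. The new particles are therefore independent of their ancestors. All ancestor indices, including that of the pinned particle, are drawn independently according to the preceding weights, and no later particle or weight depends on them.

Given $\theta$ and the reference trajectory, PGAS thus updates the blocks independently. In block $i$, it selects a particle at time $2i$ according to its weight and returns it together with its ancestor.

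The law of the new pair $X_i=(\chi_i(x_{2i-1}),\zeta(x_{2i}))$ depends on the reference only through the old pair. Call this four-state kernel $P_{i,\theta}$. By invariance of PGAS, it has an invariant law under which the mode has mean $\pi(\theta,u_i)$.

By (5), $\theta_k$ is the average of $S$ over the last $I=\max\{1,k-k_0\}$ iterations. It therefore suffices to store the $T$ pairs and the integer $TI\theta_k\in\{0,\dots,KT\}$. Each iteration queries $N-1$ fresh states per block, and the first also queries the initial reference. This proves the first claim.

For $\theta,\theta'\in[0,1]$, every pair $X$ and every function $f$, we now show that

$$
P_{i,\theta}\big(X,(0,0)\big)\ge\frac1{100},\qquad
|P_{i,\theta}f-P_{i,\theta'}f|\le\frac{|\theta-\theta'|}{1000}\operatorname{osc}f, \tag{11}
$$

where $\operatorname{osc}f=\max f-\min f$.

Let $J$ be the number of particles of mode 1 at time $2i$. Fix an unpinned particle. Consider the event that it has mode 0 and an unpinned ancestor with label 0. This event has probability at least $\frac34\cdot\frac12\cdot\frac14=\frac3{32}$. Conditionally on it, the mean of $J$ is at most

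$$
1+\frac N{2R}+\frac{1+Nz_i}2\le\frac32+\frac{5\lambda}4,
$$

so the mean of $N+wJ$ is at most $4N$. By Jensen's inequality, the particle is then selected with probability at least $1/(4N)$. Summing over the $N-1$ unpinned particles gives at least $3/256$, which proves the first bound.

Within a block, only the final selection depends on $\theta$. It chooses mode 1 with probability $p=wJ/(N-J+wJ)$, and then a uniform particle of the chosen mode. Since $|\partial_\theta p|=p(1-p)/250\le1/1000$, the second bound follows.

### 2) The error recursion

Put $P_i=P_{i,\widehat\theta}$, $f_i=\zeta-\pi(\widehat\theta,u_i)$ and $\rho=0.99$. By (11), both $\operatorname{osc}P_i^lf_i$ and $\sup|P_i^lf_i|$ are at most $\rho^l$. Since $G(\widehat\theta)=0$, we have $S(x[k])-\widehat\theta=T^{-1}\sum_if_i(X_i[k])$.

Telescoping $P_i^{k-l}f_i(X_i[l])$ over $l$ writes this quantity as $Z_k+r_k$, where

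$$
Z_k=\frac1T\sum_{i=1}^T\sum_{l=1}^k\Big(P_i^{k-l}f_i(X_i[l])-P_{i,\theta_{l-1}}P_i^{k-l}f_i(X_i[l-1])\Big)
$$

and, by (11),

$$
|r_k|\le\rho^k+10^{-3}\sum_{l=1}^k\rho^{k-l}|\theta_{l-1}-\widehat\theta|. \tag{12}
$$

The error $\theta_k-\widehat\theta$ is the average of $Z_{k'}+r_{k'}$ over $k-I<k'\le k$.

In the sum of the $TZ_{k'}$ over this window, group the terms by $(i,l)$. The groups are centered given the past before iteration $l$ and conditionally independent across $i$, so they are orthogonal. Group $(i,l)$ is a centered function of $X_i[l]$ with oscillation at most $c_l=\sum_{k'\ge l}\rho^{k'-l}$, the sum being over the window. We have $c_l\le100$ and $\sum_lc_l\le100I$, and each group has variance at most $c_l^2/4$. The average of the $Z_{k'}$ thus has root mean square at most $50/\sqrt{IT}$.

Let $\phi=0.995$ and

$$
\varepsilon_k=T^{-1/2}\times\begin{cases}\phi^{\,k-k_0},&k\le k_0,\\ \big(1+(k-k_0)/100\big)^{-1/2},&k>k_0.\end{cases}
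$$

Then $\varepsilon_0\ge1$ and $\varepsilon_k\ge\phi\varepsilon_{k-1}$, so $\varepsilon_k\ge\rho^k$. Also $50/\sqrt{IT}\le51\varepsilon_k$. The average of $\varepsilon_{k'}$ over the window is at most $2\varepsilon_k$. This is trivial for $k\le k_0$, and for $k>k_0$ it follows from $\varepsilon_{k_0+l}\le\sqrt{I/l}\,\varepsilon_k$ for $1\le l\le I$.

We prove $\|\theta_k-\widehat\theta\|_2\le100\varepsilon_k$ by induction. It holds for $k=0$. If it holds at all earlier times, then (12) gives, for $k'\le k$,

$$
\|r_{k'}\|_2\le\Big(1+\frac{0.1}{\phi-\rho}\Big)\varepsilon_{k'}=21\varepsilon_{k'}.
$$

Hence $\|\theta_k-\widehat\theta\|_2\le(51+42)\varepsilon_k$, which closes the induction. Finally, $\varepsilon_K^2\le200/(KT)$ for $K\ge2k_0$, and Theorem 3 follows. ∎
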